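# The Slowest Rate of Convergence of Symmetric Feedback Equilibria in LQ Infinite Horizon Nash Games with Many Players

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study how fast the symmetric stabilizing Linear Feedback Nash equilibria of a deterministic Linear Quadratic game approach their limit as the number $M$ of players grows. Each player has an $n$-dimensional state and a positive definite state weight. The rate is known to be $O(1/M)$ at a nondegenerate stabilizing solution of the limiting Riccati equations. Without nondegeneracy, we show that if a stabilizing solution is approached at all, the nearest equilibrium is within $O(M^{-\alpha})$ of it, with $\alpha\ge 2^{-c_1n^2}$. For every large $n$ we construct a game whose equilibrium is locally unique and converges at the exact rate $M^{-\alpha}$, with $\alpha\le 2^{-c_2n^2}$. The worst exponent is therefore $2^{-\Theta(n^2)}$. The games constructed are nongeneric, since their limiting equations have a continuum of solutions.

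## 1. INTRODUCTION

Two kinds of results relate LQ games with finitely many players to their limit. In the first kind, assumptions are made under which the limit is regular. Papavassilopoulos (Ref. 1) treats the deterministic infinite horizon game considered here. He shows that if the linearization of the limiting Riccati equations at a stabilizing solution is invertible, then the nearby equilibria are analytic in $1/M$. Huang and Zhou (Ref. 2) obtain the rate $1/M$ on a finite horizon whenever the limiting Riccati equation is solvable. Ergodic costs are treated in Ref. 3, and convergence uniform in the horizon is proved under a monotonicity condition in Ref. 4. In the second kind, the limit has several equilibria, and one asks which of them the finite games select (Refs. 5-7).

The present paper asks what rate survives when the invertibility assumption of Ref. 1 is dropped. The perturbation theory of Riccati equations (Ref. 8) suggests that $1/M$ becomes at worst $M^{-1/(2n)}$, the rate associated with a Jordan block of order $2n$. This is correct under a condition on the eigenvectors, given in Comment 1, but it is far from true in general. We prove that, among stabilizing limits that are approached by symmetric equilibria, the slowest rate is

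$$M^{-\alpha(n)},\qquad 2^{-c_1n^2}\le\alpha(n)\le 2^{-c_2n^2}\quad(n\text{ large}).$$

The bound $\alpha(n)\ge2^{-c_1n^2}$ follows from quantifier elimination. Our main contribution is the matching construction, Proposition 6. We know of no earlier lower bound on the error whose exponent is even exponentially small in $n$.

The starting point is the remark in Comment 3 of Ref. 1 that the matrix governing the limiting equation has no special structure. We use this freedom to create a large family of limiting solutions. We then show that the equation by which the finite games select from this family can be programmed.

Three ideas are borrowed. Encoding polynomial systems as equilibria is familiar for finite games (Ref. 9). Repeated squaring is the standard source of bad exponents in error bounds and of approximate equilibria that are far from exact ones (Refs. 10, 11). The weights that turn one matrix product into many independent scalar products are Strassen's (Ref. 12).

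## 2. PROBLEM STATEMENT

The game is that of Ref. 1. There are $M\ge2$ players, with states $x_i\in R^n$ and controls $u_i\in R^m$. Let $z$ and $\bar u$ be the averages of the $x_i$ and of the $u_i$. Then

$$\dot x_i=A_1x_i+A_2z+B_1u_i+B_2\bar u,\qquad J_i=\frac12\int_0^\infty(x_i^TQx_i+u_i^Tu_i)\,dt. \tag{1}$$

The matrices are real and do not depend on $M$. We assume $Q>0$ and write

$$A=A_1,\quad \bar A=A_1+A_2,\quad B=B_1,\quad \bar B=B_1+B_2,\quad w=1/M.$$

The symmetric linear strategies are

$$u_i=F(x_i-z)+Gz. \tag{2}$$

Under (2), the differences $x_i-z$ evolve with the matrix $A_F=A+BF$, and $z$ evolves with $A_G=\bar A+\bar BG$.

**Definition 1** An *equilibrium* is a set of strategies (2) such that $A_F$ and $A_G$ are asymptotically stable and, for every initial condition, no player can lower his cost by changing his control alone.

Our objective is to find the slowest rate at which equilibria can approach a stabilizing limit as $M\to\infty$.

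## 3. NASH SOLUTION

Let $A_F,A_G$ be asymptotically stable, and let $\xi=(x_1-z,\,z)$. The cost of player 1 under (2) is $\frac12\xi(0)^TK\xi(0)$, where

$$K=\begin{bmatrix}P&Y\\Y^T&W\end{bmatrix},\qquad
\begin{aligned}
A_F^TP+PA_F+Q+F^TF&=0,\\
A_F^TY+YA_G+Q+F^TG&=0,\\
A_G^TW+WA_G+Q+G^TG&=0.
\end{aligned}\tag{3}$$

If player 1 adds $v$ to his control, then

$$\dot\xi=\begin{bmatrix}A_F&0\\0&A_G\end{bmatrix}\xi+\begin{bmatrix}(1-w)B\\w\bar B\end{bmatrix}v.$$

Differentiating $\xi^TK\xi$ gives, whenever the cost is finite and $\xi(t)\to0$,

$$2J_1=\xi(0)^TK\xi(0)+\int_0^\infty(|v|^2+2v^T\Xi\xi)\,dt,\qquad \Xi=[F\ \ G]+[(1-w)B^T\ \ w\bar B^T]K. \tag{4}$$

The condition $\Xi=0$ reads

$$F=-(1-w)B^TP-w\bar B^TY^T,\qquad G=-(1-w)B^TY-w\bar B^TW. \tag{5}$$

Substituting (5) in (3) gives a polynomial system $R(K,w)=0$ of degree at most four. It is the Riccati equation of Ref. 1 in the coordinates $\xi$. We call $K_0$ a *limiting solution* if $R(K_0,0)=0$ and the corresponding $A_F,A_G$ are asymptotically stable. We identify an equilibrium with its matrix $K$.

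**Proposition 1**

**1.1** Every equilibrium satisfies $R(K,1/M)=0$.

**1.2** If $K_0$ is a limiting solution, then for large $M$ every solution of $R(K,1/M)=0$ in a fixed neighborhood of $K_0$ is an equilibrium.

**Proof**

If $\Xi\ne0$, the deviation $v=-\epsilon\Xi\xi$ with small $\epsilon>0$ lowers the cost (4) for some initial condition. This proves 1.1.

For 1.2, consider a deviation with finite cost. Then $x_1,u_1\in L^2$, and

$$\dot z=\big(A_G-w\bar B(G-F)\big)z+w\bar B(u_1-Fx_1).$$

The matrix multiplying $z$ is asymptotically stable for $(K,w)$ near $(K_0,0)$. Hence $\xi,\dot\xi\in L^2$ and $\xi(t)\to0$. Now (4) applies with $\Xi=0$. ●

**Definition 2** For a limiting solution $K_0$, let $\delta(M)$ be the Euclidean distance from $K_0$ to the set of equilibria of the $M$-player game, with $\delta(M)=\infty$ if there are none. We say that $K_0$ is *approached* if $\liminf\delta(M)=0$.

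**Proposition 2**

There is an absolute constant $c_1$ with the following property. If $K_0$ is approached, then either $\delta(M)=0$ for all large $M$, or $\delta(M)\sim CM^{-\alpha}$ with $C>0$ and a rational $\alpha\ge2^{-c_1n^2}$.

**Proof**

We use the following form of quantifier elimination (Ref. 13, Chapter 14). If a set is defined by real polynomials of degree at most $d$ and one block of $k$ existential quantifiers, then it has a quantifier-free description by polynomials of degree $d^{O(k)}$. Apply this, with $d=4$ and $k=2n^2+n$, to

$$\Omega=\{(w,\varrho):\ \varrho\ge0,\ \exists K,\ R(K,w)=0,\ \|K-K_0\|^2\le\varrho^2\}.$$

Let $\varrho(w)$ be the least $\varrho$ with $(w,\varrho)\in\Omega$. This function is semialgebraic. Since $K_0$ is approached, it is defined for all small $w>0$ and tends to zero. By Proposition 1, $\delta(M)=\varrho(1/M)$ for large $M$.

By its Puiseux expansion, $\varrho$ either vanishes near $0$ or satisfies $\varrho(w)\sim Cw^\alpha$ with rational $\alpha>0$. Consider the second case. The graph of $\varrho$ lies in the boundary of $\Omega$. Hence one nonzero polynomial of the description vanishes at $(w,\varrho(w))$ along a sequence $w\to0$. Two of its monomials, $w^i\varrho^j$ and $w^{i'}\varrho^{j'}$, must then have the same order. Thus $\alpha=|i-i'|/|j-j'|\ge2^{-O(n^2)}$. ●

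We denote by $\alpha(n)$ the infimum of these exponents over all games with state dimension $n$ and all approached limiting solutions.

**Comment 1**

The block $Y_0$ of $K_0$ solves $A^TY+Y\bar A-Y\bar BB^TY+Q=0$. Equivalently, its graph is invariant under

$$H=\begin{bmatrix}\bar A&-\bar BB^T\\-Q&-A^T\end{bmatrix}.$$

Ref. 1 assumes that $\bar A-\bar BB^TY_0$ and $-A^T+Y_0\bar BB^T$ have no common eigenvalue. Suppose only that each common eigenvalue has a one-dimensional eigenspace in $H$. Then every equilibrium near $K_0$ is within $O(M^{-1/(2n)})$ of it, by the following standard argument (see Ref. 8 for such estimates).

The graph of $Y$ is invariant under a matrix $H_w=H+O(w)$. Decompose it along the clusters of eigenvalues of $H_w$, whose spectral subspaces move by $O(w)$. Near an eigenvalue that is not common, the component is zero or the whole spectral subspace. Near a common eigenvalue $\mu$, the matrix $H_w$ is cyclic. The component is then the kernel of $\pi(H_w)$, for a monic polynomial $\pi$ whose roots are within $O(w^{1/(2n)})$ of $\mu$. This kernel has the fixed dimension $\deg\pi$, so it also moves by $O(w^{1/(2n)})$. Finally, $P$ and $W$ are locally analytic functions of $(Y,w)$.

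Slower convergence thus requires a common eigenvalue with several eigenvectors.

## 4. GAMES WITH A PRESCRIBED SELECTION EQUATION

Let $\Lambda=\mathrm{diag}(\lambda_i)>0$ and let $S_1,S_2$ be positive definite. We take $m=2n$ and

$$Q=I,\quad A=\Lambda-I,\quad\bar A=-\Lambda,\quad B=[S_1^{1/2}\ \ 0],\quad\bar B=[0\ \ S_2^{1/2}]. \tag{6}$$

Both $(A,B)$ and $(\bar A,\bar B)$ are controllable. Put $\mathcal LX=\Lambda X-X\Lambda-X$. Since $B\bar B^T=0$, the system $R(K,w)=0$ becomes

$$AP+PA-(1-w^2)PS_1P+I+w^2YS_2Y^T=0, \tag{7}$$

$$\mathcal L(Y-I)=w(1-w)(PS_1Y+YS_2W), \tag{8}$$

$$\Lambda W+W\Lambda=I+(1-w)^2Y^TS_1Y-(2w-w^2)WS_2W. \tag{9}$$

The operator $\mathcal L$ multiplies the entry $(i,j)$ by $\lambda_i-\lambda_j-1$. Let $\Pi$ be the projection on its kernel, which keeps the entries with $\lambda_i=\lambda_j+1$.

The limiting solutions are as follows. The block $P=P_0$ is the stabilizing solution of (7) at $w=0$, and it does not depend on $S_2$. The block $Y$ is $I+X$, with $X\in\ker\mathcal L$ arbitrary. The block $W$ is then given by (9).

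Near any of these solutions, the implicit function theorem determines $P$, $W$ and $(1-\Pi)(Y-I)$ as analytic functions of $w$ and $X=\Pi(Y-I)$. For $0<w<1$, what remains of (8) is the *selection equation*

$$N(X,w):=\Pi(PS_1Y+YS_2W)=0. \tag{10}$$

We now choose $\Lambda$. Given sizes $p_s\times q_s$, $s=1,\dots,k$, and any $n\ge2\sum(p_s+q_s)+1$, divide the indices into:

- sets $\mathcal R_s$ of size $p_s$, on which $\lambda=3s+1$;
- sets $\mathcal C_s$ of size $q_s$, on which $\lambda=3s$;
- a copy $\mathcal D$ of $\mathcal E=\bigcup_s(\mathcal R_s\cup\mathcal C_s)$, one index $o$, and the remaining indices, on all of which $\lambda=1$.

An element of $\ker\mathcal L$ is then a list of arbitrary blocks $X_s$, placed in the positions $\mathcal R_s\times\mathcal C_s$. We write $N_s$ for the blocks of $N$.

**Proposition 3**

Let

$$f_s(X)=C_s+L_sX_s+\sum_{l\ne s}U_{sl}X_l^T(V_{ls}+\Gamma_{ls}X_s), \tag{11}$$

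where the constant matrices are arbitrary apart from $\Gamma_{ls}=\Gamma_{sl}^T$.

**3.1** There are numbers $\gamma_s>0$ such that, for any matrices $C_s',L_s'$, one can choose $S_1,S_2>0$ with

$$N_s(X,0)=f_s(X)+X_s(\gamma_sX_s^TX_s+C_s'+L_s'X_s). \tag{12}$$

**3.2** Suppose $q_1=1$. Let $X^0\in\ker\mathcal L$, and let $\varphi$ be a linear functional on $\ker\mathcal L$ with a nonzero coefficient on the first entry of $X_1$. Then the choice in 3.1 can be made so that $\varphi(\partial_wN(X^0,0))\ne0$.

**Proof**

Let $r$ and $c$ be the first indices of $\mathcal R_1$ and $\mathcal C_1$. Define the symmetric matrix $S_1$ by

$$(S_1)_{\mathcal R_l\mathcal C_s}=V_{ls},\quad(S_1)_{\mathcal R_l\mathcal R_s}=\Gamma_{ls}\quad(l\ne s),\qquad(S_1)_{\mathcal D\mathcal E}=I,\qquad(S_1)_{oc}=1,$$

with $\gamma$ on the diagonal and zeros elsewhere. Define the symmetric block $(S_2)_{\mathcal E\mathcal E}$ by

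$$(S_2)_{\mathcal R_s\mathcal C_l}=3(l+s)U_{sl}\quad(l\ne s),$$

again with $\gamma$ on the diagonal and zeros elsewhere. Fix $\gamma$ so large that both matrices are positive definite.

Set $(S_2)_{ro}=\theta\in\{0,1\}$. The block $(S_2)_{\mathcal E\mathcal D}$ will be chosen below, as will the diagonal entries of $S_2$ outside $\mathcal E$. The other entries of $S_2$ are zero, or are fixed by symmetry.

Call a function of the form $C+LX_s$ *$s$-affine*. At $w=0$, equation (9) shows that each row of $W_{\cdot\,\mathcal C_s}$ outside $\bigcup_l\mathcal C_l$ is $s$-affine, and that

$$3(l+s)W_{\mathcal C_l\mathcal C_s}=X_l^T(V_{ls}+\Gamma_{ls}X_s)+(s\text{-affine})\quad(l\ne s),$$

$$6s\,W_{\mathcal C_s\mathcal C_s}=(1+\gamma)I+\gamma X_s^TX_s.$$

It also shows that $(3s+1)W_{\mathcal D\mathcal C_s}$ contains $I$ in the rows that copy $\mathcal C_s$, and $X_s$ in the rows that copy $\mathcal R_s$. Therefore, by choosing the rows $\mathcal R_s\cup\mathcal C_s$ of $(S_2)_{\mathcal E\mathcal D}$, we can add arbitrary $s$-affine functions to $(S_2W)_{\mathcal R_s\mathcal C_s}$ and to $(S_2W)_{\mathcal C_s\mathcal C_s}$. Different values of $s$ use different rows. Now

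$$N_s(X,0)=(P_0S_1Y)_{\mathcal R_s\mathcal C_s}+(S_2W)_{\mathcal R_s\mathcal C_s}+X_s(S_2W)_{\mathcal C_s\mathcal C_s},$$

and the first term is $s$-affine. This gives (12) with $\gamma_s=\gamma^2/(6s)$.

The diagonal entries of $S_2$ outside $\mathcal E$ do not enter $N(X,0)$. We take them large enough that $S_2>0$ for both values of $\theta$. This proves 3.1.

For 3.2, let $Y,W$ be evaluated at $(X^0,0)$, and let $Y_1,W_1$ be their derivatives in $w$. The derivative of $P$ is zero. From (8)-(10),

$$Y_1=\mathcal L^{-1}(1-\Pi)(P_0S_1Y+YS_2W),$$

$$\Lambda W_1+W_1\Lambda=Y_1^TS_1Y+Y^TS_1Y_1-2Y^TS_1Y-2WS_2W,$$

$$\partial_wN=\Pi(P_0S_1Y_1+Y_1S_2W+YS_2W_1).$$

Let $e_i$ be the coordinate vectors, and put

$$\zeta=Y^TS_1e_o=\gamma e_o+e_c,\qquad\omega=We_o=\tfrac{1+\gamma}2e_o+\tfrac14e_c,\qquad\chi=-\Lambda^{-1}\omega.$$

Increase $(S_2)_{oo}$ by $\beta\ge0$. Then $Y_1$ increases by $\beta e_o\chi^T$, and $W_1$ increases by $\beta\tilde W$, where

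$$\Lambda\tilde W+\tilde W\Lambda=\chi\zeta^T+\zeta\chi^T-2\omega\omega^T.$$

Since $\Pi$ annihilates row $o$, the derivative $\partial_wN$ increases by exactly $\beta\Delta$, where

$$\Delta=\Pi(P_0S_1e_o\chi^T+Y_1e_o\omega^T+YS_2\tilde W).$$

Now change $\theta$ from 0 to 1, readjusting $(S_2)_{\mathcal E\mathcal D}$ to keep (12). Among the rows $\bigcup_s\mathcal R_s$ of $YS_2$, only row $r$ changes. It changes by $e_o^T$ plus a vector supported on $\mathcal D$. Both $\omega$ and $\tilde W$ vanish in the rows $\mathcal D$. Hence $(Y_1)_{ro}$ changes by $\omega_o/2$, and $\Delta$ changes only in the entry $(r,c)$. That change is

$$\frac{\omega_o\omega_c}2+\tilde W_{oc}=\frac{\omega_o}8-\frac14\Big(\omega_o+\frac\gamma{12}+\frac{\omega_o}2\Big)=-\frac{\omega_o}4-\frac\gamma{48}\ne0.$$

So $\varphi(\Delta)\ne0$ for at least one $\theta$. For that $\theta$, all but at most one value of $\beta$ give the conclusion. ●

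The cubic term in (12) can be removed at the price of additional variables. To state the result, call a *program* a finite list of real square matrices $Z_s$, called its nodes. Each node is of one of three types:

- an input;
- an affine node $C+\sum_{l<s}U_lZ_l^TV_l$;
- a product $Z_b^TZ_a$ of earlier nodes of equal order.

The *length* of the program is the sum of the orders of its nodes. To each input we assign, as its output, a non-input node of the same order. This defines a polynomial map $f$ from the space of inputs to itself. Transposes and copies are affine nodes, so ordinary sums and products are available at a constant cost.

**Proposition 4**

Let $f$ be computed by a program of length $\ell$ whose first input is a scalar, and let $f(x^0)=0$. For every $n\ge12\ell+1$ there are a game (6), a limiting solution $K_0$, and analytic functions $\mathcal K,g$ near $(x^0,0)$ with the following properties.

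**4.1** Near $(K_0,0)$, the solutions of $R(K,w)=0$ with $w>0$ are exactly the matrices $\mathcal K(x,w)$ with $x$ near $x^0$ and

$$f(x)+w\,g(x,w)=0. \tag{13}$$

**4.2** We have $\mathcal K(x^0,0)=K_0$, the entries of $x$ are entries of the block $Y$ of $\mathcal K$, and the first component of $g$ satisfies $g_1(x^0,0)\ne0$.

**Proof**

We first write the program as a system $\hat f_s(Z)=0$ of the form (11).

- To an input we attach the transpose of its output.
- To an affine node we attach its defining equation.
- For a product $Z_d=Z_b^TZ_a$ we introduce a new block $Z_j$. We attach $Z_a^TZ_j-Z_d^T$ to $j$, and $Z_j^T-Z_b^T$ to $d$.

The only nonzero $\Gamma$'s are $\Gamma_{aj}=\Gamma_{ja}=I$. The second of these has no effect, because the equation attached to $a$ does not refer to $j$, so that $U_{aj}=0$.

The equations attached to the non-input blocks determine those blocks successively, with an invertible Jacobian. Let $Z^0$ be the values of the blocks at $x^0$.

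Next, give each $Z_s$ a companion $\hat Z_s$ of the same order, and set

$$X_s=\begin{bmatrix}Z_s\\\hat Z_s\end{bmatrix},\qquad X_s^0=\begin{bmatrix}Z_s^0\\I\end{bmatrix},\qquad h_s=\gamma_s(X_s^TX_s-X_s^{0T}X_s^0)+\hat Z_s-I.$$

Padding the coefficients of $\hat f_s$ with zeros, Proposition 3 gives a game with

$$N_s(X,0)=\begin{bmatrix}\hat f_s(Z)+Z_sh_s\\\hat Z_sh_s\end{bmatrix}.$$

The orders of the $Z_s$ add up to at most $2\ell$, so $n\ge12\ell+1$ suffices. Let $K_0$ be the limiting solution that corresponds to $X^0$.

At $X^0$ we have $h_s=0$. The derivative of $h_s$ in $\hat Z_s$ is $D\mapsto D+\gamma_s(D+D^T)$, which is invertible. We can therefore solve all the lower equations, together with the upper equations of the non-input blocks, analytically in $(x,w)$. At $w=0$ the solution has $h_s=0$, and the nodes take their computed values. The remaining equations, after transposition, have the form (13).

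By the chain rule, $g_1(x^0,0)=\varphi(\partial_wN(X^0,0))$. Here $\varphi$ is the first entry of the first block, minus a linear combination of the eliminated equations. The coefficients of this combination depend only on $N(\cdot,0)$. So 3.2 applies and makes $g_1(x^0,0)$ nonzero. ●

## 5. A SCALAR EXAMPLE

Scalar blocks already give exponentially small exponents. They also give uniqueness among all equilibria of bounded cost.

**Proposition 5**

For each $k\ge1$ there are a game with $n=4k+1$ and a limiting solution $K_0$ with the following property. For every bound $b>\|K_0\|$ and all sufficiently large $M$, exactly one equilibrium satisfies $\|K\|\le b$. Its distance from $K_0$ is asymptotic to $CM^{-1/3^k}$, with $C>0$.

**Proof**

Apply Proposition 3 with $k$ scalar blocks and $X^0=0$, so as to obtain

$$N_1(X,0)=\gamma_1X_1^3,\qquad N_s(X,0)=\gamma_sX_s^3-X_{s-1}\quad(s\ge2),\qquad\partial_wN_1(0,0)\ne0.$$

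Consider a limit point of bounded equilibria as $M\to\infty$. Its block $P\ge0$ solves a classical Riccati equation with $Q=I$, so $P=P_0$. By (8), its block $Y$ is $I+X$ with $N(X,0)=0$. Hence $X=0$, and the limit point is the corresponding solution $K_0$.

The Jacobian of $N$ with respect to $(w,X_1,\dots,X_{k-1})$ is invertible at the origin. The nearby solutions therefore form one analytic curve, parametrized by $t=X_k$. Along this curve $w$ is not identically zero, since $N(X,0)$ vanishes only at $X=0$.

Comparing orders in $t$ gives $\operatorname{ord}w=3\operatorname{ord}X_1$, and then successively $\operatorname{ord}X_{s-1}=3\operatorname{ord}X_s$. So $w$ has the odd order $3^k$, and each small $w>0$ corresponds to exactly one small $t$. The matrix $K$ is analytic in $t$, and $t$ is one of its entries. Proposition 1 completes the proof. ●

For instance, when $n=17$, halving the error asymptotically requires multiplying the number of players by $2^{81}$.

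## 6. A MATRIX EXAMPLE

The chain of Section 5 has $O(n)$ links. To obtain on the order of $n^2$ links, we let the chain run through the entries of a matrix. A program of length $O(p)$ can afford only a bounded number of products of $p\times p$ matrices, so each product must square many entries separately. Following Strassen (Ref. 12), we weight the entries by powers of a small variable and use

$$(j-2i)^2+(j-2k)^2=2(i-k)^2+2(j-i-k)^2. \tag{14}$$

In a sum over $j$ with these exponents, the term $j=i+k$ dominates.

Fix $p\ge2$. The inputs are three scalars $\sigma,t,y$ and three matrices $\Theta,\Phi,\Psi$ indexed by $0,\dots,p$. Let

$$\mathcal T=\{(i,k):i,k\ge0,\ i+k\le p\},\qquad\kappa=|\mathcal T|=(p+1)(p+2)/2.$$

Number the points of $\mathcal T$ by $a=1,\dots,\kappa$. Take the diagonals in the order $k-i=p,-p,p-1,-(p-1),\dots,0$, and traverse each in increasing $i$. For the point $a=(i,k)$ write

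$$\mu_a=(i-k)^2,\qquad\Phi_a=\Phi_{i,i+k},\qquad\Psi_a=\Psi_{i+k,k}.$$

The $\mu_a$ decrease weakly from $p^2$ to $0$. The other entries, namely $\Phi_{ij}$ with $j<i$ and $\Psi_{jk}$ with $j<k$, will be called *unused*.

Let $\Phi^+_{ij}=\Phi_{i+1,j+2}$, taken as zero when the indices are out of range, with one exception. If $a=(i,k)$ is the last point of a diagonal, set

$$\Phi^+_{i,i+k}=\sigma^{\mu_a-\mu_{a+1}}\Phi_{a+1}\quad(a<\kappa),\qquad\Phi^+_{i,i+k}=y\quad(a=\kappa).$$

Put

$$E=\Theta\Psi-\Phi\Theta^T,\qquad E'=\Phi\Psi-\Phi^+\Theta^T,$$

$$b=2p^2+3,\qquad\rho=\sigma^b,\qquad\nu=(2p+2)b+1.$$

The outputs assigned to $\sigma,\Theta,\Psi,\Phi,t,y$ are, in this order,

$$\sigma^\nu, \tag{15a}$$

$$\Theta_{ij}-\Theta_{i-1,j-2}\ \ \text{if }i\ge1,\ j\ge2,\qquad\Theta_{ij}-\sigma^{(j-2i)^2}\ \ \text{otherwise}, \tag{15b}$$

$$\rho^{2(i+k)}E_{ik}+\rho^{2p+1}\Psi_{p-i,k}, \tag{15c}$$

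$$\rho^{2(i+k)}E'_{ik}+\rho^{2p+1}\Phi_{i,p-k}, \tag{15d}$$

$$\Phi_{0p}-\sigma^{p^2}t, \tag{15e}$$

$$ty-\sigma. \tag{15f}$$

In (15b)-(15d) the indices run over $0,\dots,p$. All the outputs vanish at the point $x^0$ where $\Theta_{ij}=1$ for $j=2i$ and every other input entry is zero.

This map has a program of length $O(p)$. To see this, note that $O(p)$ powers of $\sigma$ occur, all with exponents below $(3p+3)^3$. Tabulate $\sigma^{j(3p+3)^l}$ for $0\le j<3p+3$ and $l=0,1,2$. This takes $O(p)$ scalar products, and each required power is a product of three table entries. The boundary terms of (15b) and the exceptional entries of $\Phi^+$ involve $O(p)$ scalars. So do the diagonal matrices $\mathrm{diag}(\rho^{2i})$ and $\rho^{2p+1}I$. Any list of scalar nodes is inserted in a matrix by one affine node. What remains is a bounded number of matrix sums, products, shifts and reversals.

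We can now state the main result.

**Proposition 6**

There are $c_2>0$ and $n_0$ such that, for every $n\ge n_0$, there are a game (6), a limiting solution $K_0$ and an integer $q\ge2^{c_2n^2}$ with the following properties.

**6.1** For all large $M$, a fixed neighborhood of $K_0$ contains exactly one equilibrium $K(M)$.

**6.2** We have
$$K(M)=K_0+M^{-1/q}K'+O(M^{-2/q}),\qquad K'\ne0.$$
The error in the gain $G$ also has the exact order $M^{-1/q}$.

**6.3** Consequently, $2^{-c_1n^2}\le\alpha(n)\le2^{-c_2n^2}$.

**Proof**

Apply Proposition 4 to (15), with $p$ a sufficiently small fixed multiple of $n$, rounded down. We determine all solutions of (13) near $(x^0,0)$ with $w>0$.

Since $g_1(x^0,0)\ne0$, the first equation can be solved for $w$:

$$w=\sigma^\nu\tilde g(x),\qquad\tilde g\text{ analytic},\qquad\tilde g(x^0)\ne0. \tag{16}$$

In particular $\sigma\ne0$. The other equations now say that each of (15b)-(15f) equals $\sigma^\nu$ times an analytic function of $x$. The $O$-terms below are uniform for $x$ near $x^0$.

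*The weights and the unused entries.* Equation (15b) gives

$$\Theta_{ij}=\sigma^{(j-2i)^2}+O(\sigma^\nu).$$

For $i+k>p$, divide (15c) and (15d) by $\rho^{2p+1}$. This gives $\Psi_{p-i,k}=O(\rho)$ and $\Phi_{i,p-k}=O(\rho)$. These entries are exactly the unused ones.

Collect the unused entries and the differences $\Theta_{ij}-\sigma^{(j-2i)^2}$ in a vector $\sigma^{b-1}\varepsilon$. We have shown that

$$\varepsilon=O(\sigma). \tag{17}$$

*The chain.* Put

$$\xi_a=\sigma^{-\mu_a}\Phi_a,\qquad\eta_a=\sigma^{-\mu_a}\Psi_a,\qquad\xi_{\kappa+1}=y,\qquad\Upsilon=\max_{a\le\kappa}\max(|\xi_a|,|\eta_a|).$$

The entries of $\Phi,\Phi^+,\Psi$ have the following form.

- Each $\Phi_{ij}$ and $\Phi^+_{ij}$ is zero, an unused entry, or $\sigma^{(j-2i)^2}$ times one of the $\xi$'s.
- Each $\Psi_{jk}$ is an unused entry, or $\sigma^{(j-2k)^2}$ times one of the $\eta$'s.
- For every point $a=(i,k)$ we have $\Phi^+_{i,i+k}=\sigma^{\mu_a}\xi_{a+1}$.

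For $a=(i,k)\in\mathcal T$, divide (15c) and (15d) by $\rho^{2(i+k)}$. This gives $E_{ik}=O(\rho)$ and $E'_{ik}=O(\rho)$. Divide further by $\sigma^{2\mu_a}$. Since $b-1\ge2\mu_a+2$, the right-hand sides and all terms containing $\varepsilon$ become $O(\sigma^2)$. By (14), every other term with $j\ne i+k$ also carries a factor $\sigma^2$. Therefore

$$\eta_a-\xi_a=O(\sigma^2)(1+\Upsilon),\qquad\xi_a\eta_a-\xi_{a+1}=O(\sigma^2)(1+\Upsilon)^2. \tag{18}$$

Finally, (15e) and (15f) give

$$\xi_1-t=O(\sigma^2),\qquad t\,\xi_{\kappa+1}-\sigma=O(\sigma^2). \tag{19}$$

*The rescaled variables are small.* Suppose $\Upsilon\ge1$, and take the index $a\le\kappa$ for which $|\xi_a|$ is largest. By (18),

$$\Upsilon^2\big(1-O(\sigma^2)\big)\le\Upsilon+|y|.$$

Hence $\Upsilon\le3$ near $x^0$. It follows that $\xi_a^2=\xi_{a+1}+O(\sigma^2)$ for all $a\le\kappa$. Starting from $\xi_{\kappa+1}=y$ and going downward, we see that all the $\xi_a$ and $\eta_a$ tend to zero as $x\to x^0$.

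Thus every solution near $x^0$ with $w>0$ lies near the origin in the variables $(\sigma,t,\xi,\eta,\varepsilon)$.

*The solution curve.* The input $x$ is a polynomial function of these variables. Equations (17)-(19) were obtained from the original ones by dividing by powers of $\sigma$ and by solving the triangular system (15b). They are therefore equivalent to the original equations when $\sigma\ne0$. They are also analytic at the origin, each $O(\sigma^j)$ term being $\sigma^j$ times an analytic function.

Up to signs, their linear parts are

$$\varepsilon-\mathrm{const}\cdot\sigma,\qquad\eta_a-\xi_a,\qquad\xi_{a+1}\quad(1\le a\le\kappa),\qquad\xi_1-t,\qquad\sigma.$$

These are invertible in the variables other than $t$. So the solutions near the origin form one analytic curve, parametrized by $t$. Along it, (18) and (19) give

$$\xi_a=t^{2^{a-1}}+O(\sigma^2),\qquad\sigma=t^{2^\kappa+1}+O(\sigma^2).$$

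Together with (16), this yields

$$w=\tilde g(x^0)\,t^q\,(1+O(t)),\qquad q=\nu(2^\kappa+1).$$

The integer $q$ is odd, so each small $w>0$ corresponds to exactly one small $t$. With Proposition 1, this proves 6.1.

The matrix $K$ is analytic in $t$, and $t$ is an entry of its block $Y$. This gives the expansion in 6.2, with a nonzero $Y$ block in $K'$. By (5) and (6), the first $n$ rows of $G$ are $-(1-w)S_1^{1/2}Y$, so the error in $G$ has the same order.

Finally, $q\ge2^{p^2/2}\ge2^{c_2n^2}$, and 6.3 follows from Proposition 2. ●

**Comment 2**

The slow convergence is visible in the costs. By 6.2, the equilibrium cost of player 1 differs from its limit by a term of exact order $M^{-1/q}$, for every fixed $\xi(0)$ with $\xi(0)^TK'\xi(0)\ne0$. In particular, the expansion in integer powers of $1/M$ given in Ref. 1 cannot be extended to all approached limiting solutions.

**Comment 3**

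The limiting strategies are nevertheless very good approximate equilibria. If the gains of $K_0$ are used in the $M$-player game, then $\Xi=O(w)$ in (4). Also, in the $L^2$ norm, $\|\xi\|\le C(|\xi(0)|+\|v\|)$. A deviating player can therefore gain only $O(M^{-2})|\xi(0)|^2$.

In Proposition 6, these same strategies are at a distance of order $M^{-1/q}$ from the nearby exact equilibrium. The $\varepsilon$-Nash property thus gives very little control of this distance.

## 7. CONCLUSIONS

For symmetric stabilizing linear feedback equilibria that approach a stabilizing limit, the worst convergence exponent in state dimension $n$ is $2^{-\Theta(n^2)}$. This compares with the exponent 1 under the assumption of Ref. 1, and at least $1/(2n)$ under the assumption of Comment 1. The slow rates arise in the selection of one limiting solution from a continuum.

The games that attain them are specially constructed and use $m=2n$ controls. The uniqueness in Proposition 6 is local, while in Proposition 5 it holds among all equilibria of bounded cost. We do not know whether the exponent $2^{-\Theta(n^2)}$ can occur for a globally unique equilibrium, or for one that is a limit of finite horizon equilibria.

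## REFERENCES

1. G. P. Papavassilopoulos, Limiting behavior of LQ deterministic infinite horizon Nash games with symmetric players as the number of players goes to infinity, arXiv:1403.3300, 2014.
2. M. Huang and M. Zhou, Linear quadratic mean field games: asymptotic solvability and relation to the fixed point approach, IEEE Trans. Automat. Control 65, 2020.
3. M. Bardi and F. S. Priuli, Linear-quadratic N-person and mean-field games with ergodic cost, SIAM J. Control Optim. 52, 2014.
4. D. F. Redaelli, Long-time and large-population limits of displacement monotone linear-quadratic Nash systems, arXiv:2609.31091, 2026.
5. F. Delarue and R. Foguen Tchuendom, Selection of equilibria in a linear quadratic mean-field game, Stochastic Process. Appl. 130, 2020.
6. A. Cecchin, P. Dai Pra, M. Fischer and G. Pelino, On the convergence problem in mean field games: a two state model without uniqueness, SIAM J. Control Optim. 57, 2019.
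7. A. Cecchin and J. Dianetti, Convergence for linear quadratic potential mean field games, arXiv:2602.14842, 2026.
8. A. C. M. Ran and L. Rodman, Rate of stability of solutions of matrix polynomial and quadratic equations, Integral Equations Operator Theory 27, 1997.
9. R. S. Datta, Universality of Nash equilibria, Math. Oper. Res. 28, 2003.
10. J. Kollár, An effective Łojasiewicz inequality for real polynomials, Period. Math. Hungar. 38, 1999.
11. K. Etessami and M. Yannakakis, On the complexity of Nash equilibria and other fixed points, SIAM J. Comput. 39, 2010.
12. V. Strassen, Relative bilinear complexity and matrix multiplication, J. Reine Angew. Math. 375/376, 1987.
13. S. Basu, R. Pollack and M.-F. Roy, Algorithms in Real Algebraic Geometry, second edition, Springer, 2006.
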